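# Accuracy–Dimension Tradeoffs in Softmax Layers: A Minimax Theory of the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax layer of dimension $r$ can only produce log-probability matrices of rank about $r$. This *softmax bottleneck* is well understood for exact representation, but its cost in cross-entropy is not. We determine the worst-case cost when the target is a softmax layer of any dimension and vocabulary size, with token embeddings of norm at most $1$ and context vectors of norm at most $B$. (i) With a fixed dimension $r$, the minimax KL error on the worst context is $\Theta(\min\{B,B^2/r\})$, and it equals $(1+o(1))B^2/(2r)$ when $r\gg 1+B^2$. A frozen random projection of the token embeddings attains this constant. Without the norm constraint, the error on $N$ tokens is exactly $\log\lceil N/(r+1)\rceil$, the value conjectured by Rauh. (ii) With a fixed accuracy, we show that the standard remedies save little dimension in the worst case. Monotone nonlinearities save at most a constant factor. A mixture of $H$ softmaxes saves at most a factor $\mathcal O(\log H+\log\log(1/\varepsilon))$ at total variation error $\varepsilon$.

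## 1 Introduction

Softmax layers turn inner products into probabilities in language models, large classifiers, retrieval systems and attention heads. The number of outcomes is usually far larger than the embedding dimension. Yang et al. [1] observed that this limits the representable distributions however powerful the preceding network is, and proposed mixtures of softmaxes as a remedy. Monotone nonlinearities were later introduced for the same purpose [2, 3].

These rank arguments concern exact equality, whereas models are judged by their loss. Experiments connect small output dimensions to degraded performance [4], and a toy model together with measurements suggests a loss inversely proportional to the width [5]. For one fixed context, a routine random projection calculation does give error $\mathcal O(B^2/r)$. A layer must, however, serve all contexts with the same token embeddings. Classical tools for this uniform problem lose either a factor $\log N$, by approximating every logit [6–8], or a factor exponential in $B$, by comparing every distribution with one reference measure [9].

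We therefore consider two problems. (i) Given the dimension $r$, what is the smallest error that can be guaranteed on every context? (ii) Given the error, how much dimension can mixtures or nonlinearities save?

For problem (i), Section 3 removes both losses and proves a matching lower bound. For problem (ii), Section 4 gives a target on which the remedies provably help little. Our contributions are the following.

- We show that one Gaussian projection of the token embeddings gives KL error $\mathcal O(B^2/r)$ on all contexts simultaneously (Theorem 3.1).
- We determine the minimax error up to absolute constants for all $B$ and $r$, and with its leading constant at high accuracy (Theorem 3.2). We also find its exact value for unconstrained targets (Proposition 3.4).
- We prove dimension lower bounds for monotone nonlinearities and for mixtures of softmaxes, with no restriction on their weights or precision (Theorem 4.1).

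**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$. Logarithms are natural. KL, TV and $\chi^2$ are the usual divergences. The vector $g$ is standard Gaussian, with law $\gamma$. The letters $c,C$ and the symbols $\mathcal O,\Theta$ refer to absolute positive constants.

## 2 Preliminaries

**Teacher.** A teacher consists of token embeddings $k_1,\dots,k_N\in\mathbb R^d$ with $\|k_j\|\le1$, and arbitrary biases $b_j$. A context vector $q\in\mathbb R^d$ produces
$$p_q(j)=e^{\langle q,k_j\rangle+b_j-A(q)},\qquad A(q)=\log\sum_{j}e^{\langle q,k_j\rangle+b_j}.$$

**Student.** A student of dimension $r\ge1$ consists of arbitrary $z_j\in\mathbb R^r$ and $b'_j\in\mathbb R$. It produces $\pi_u(j)\propto e^{\langle u,z_j\rangle+b'_j}$ for $u\in\mathbb R^r$. As in [1], the vector $u$ may be any function of the context, so only the output layer limits the student.

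**Approximation problem.** For $B>0$, define
$$\mathcal E(B,r)=\sup_{\text{teacher}}\ \inf_{\text{student}}\ \sup_{\|q\|\le B}\ \inf_{u\in\mathbb R^r}\mathrm{KL}(p_q\|\pi_u).$$
The first supremum includes all $N$ and $d$. The divergence is the student's excess cross-entropy on the context $q$.

**Bregman form.** Let $D(w,q)=A(w)-A(q)-\langle\nabla A(q),w-q\rangle$, so that $D(w,q)=\mathrm{KL}(p_q\|p_w)$. The Hessian of $A$ is the covariance of $k_j$ under $p_q$. Hence
$$A\text{ is convex and }C^2,\qquad \operatorname{tr}\nabla^2A\le1. \tag{1}$$

## 3 Minimizing Error with a Fixed Embedding Dimension

This section addresses problem (i). Section 3.1 gives the minimax law, and Section 3.2 treats targets without a norm constraint.

### 3.1 Random Embeddings and the Minimax Law

Let $S\in\mathbb R^{r\times d}$ have independent standard Gaussian entries. The *random student* has $z_j=Sk_j/\sqrt r$ and $b'_j=b_j$. Throughout, put $\rho=((1+B^2)/r)^{1/5}$.

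**Theorem 3.1 (One projection for all contexts).** *For every teacher, the random student satisfies the following.*

*(a) With probability at least $1-e^{-r/32}$,*
$$\sup_{\|q\|\le B}\ \min_{\|u\|\le 8B}\mathrm{KL}(p_q\|\pi_u)\le\frac{48B^2}{r}.$$

*(b) If $\rho\le c$, then with probability at least $1-e^{-\rho^2r/2}$,*
$$\sup_{\|q\|\le B}\ \inf_{u}\mathrm{KL}(p_q\|\pi_u)\le(1+C\rho)\frac{B^2}{2r}.$$

The proof is in Appendix C and has three steps.

1. If the best student output is inaccurate, then $S$ nearly annihilates the difference between two mean embeddings. By Gordon's theorem, it suffices to bound the Gaussian width of the set of such directions.
2. For one context, a typical Gaussian vector changes the output only slightly. This can fail uniformly, because a context may select the tokens on which that vector is unusually large.
3. We only need the Gaussian vector to be *close* to one that is typical for the context. A change of measure bounds this distance over the whole ball, with no dependence on $N$ or $d$.

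Learned embeddings cannot improve on this in the worst case.

**Theorem 3.2 (Minimax law).** *For all $B>0$ and $r\ge1$,*
$$c\min\Big\{B,\frac{B^2}{r}\Big\}\le\mathcal E(B,r)\le\min\Big\{2B,\frac{48B^2}{r}\Big\},\qquad \mathcal E(B,r)\ge\frac{B^2}{2(r+1+B^2)}.$$
*In particular, $\mathcal E(B,r)=(1+\mathcal O(\rho))\,B^2/(2r)$ as $\rho\to0$.*

The lower bounds, proved in Appendix D, use the fact that targets with the same mean student embedding have the same best approximation. Topology then supplies well-separated targets with the same mean. The last inequality holds already for a teacher of dimension $r+1$ with $2r+2$ tokens.

Solving for $r$ gives the dimension needed for a prescribed loss.

**Corollary 3.3 (Optimal dimension).** *As $\delta\to0$, uniformly over $B\ge1$, the smallest $r$ with $\mathcal E(B,r)\le\delta$ is $(1+\mathcal O(\delta^{1/5}))\,B^2/(2\delta)$.*

**Example I: Text generation.** Suppose that an autoregressive teacher has context vectors of norm at most $B$. Draw $S$ once. At each step, choose $u$ by minimizing the convex function $\mathrm{KL}(p_q\|\pi_u)$ over $\|u\|\le8B$. On the event of Theorem 3.1(a), the chain rule bounds the divergence between length-$n$ continuations by $48nB^2/r$ for every prompt. This includes prompts chosen after seeing $S$.

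**Example II: Attention head.** The proof of part (a) uses only (1), which is preserved by averaging. Let $X$ be a random sequence of keys in the unit ball, of any length and with any additive positional biases. Let $A_X$ be its log-partition function, and take $A(q)=\mathbb E_X[A_X(q)-A_X(0)]$. We obtain a linear key map and a nonlinear query map into $\mathbb R^r$, neither depending on the realized $X$. For every query of norm at most $B$, the expected KL error of the attention weights is at most $48B^2/r$.

### 3.2 Targets without a Norm Constraint

If all distributions are allowed as targets, the vocabulary size takes over the role of $B$. Rauh [10] showed that partition models achieve error $\log\lceil N/(r+1)\rceil$, proved the lower bound $\log(N/(r+1))$, and conjectured that the former value is optimal. The same-mean argument confirms this value.

**Proposition 3.4 (Unconstrained targets).** *With $P$ ranging over all distributions on $[N]$,*
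$$\inf_{\text{student}}\ \sup_P\ \inf_u\mathrm{KL}(P\|\pi_u)=\log\Big\lceil\frac N{r+1}\Big\rceil .$$

## 4 Reducing Dimension with Richer Output Layers

We now turn to problem (ii). Both layers below use one table $(z_j,b'_j)\in\mathbb R^r\times\mathbb R$. All their other parameters may depend arbitrarily on the context.

**Monotone link.** The output is $\pi(j)=f(\langle u,z_j\rangle+b'_j)$, where $f\ge0$ is nondecreasing and absorbs the normalization. This covers softmax, sigsoftmax [2], learned monotone nonlinearities [3] and sparsemax.

**Mixture of softmaxes.** The output is a convex combination of $\pi_{u_1},\dots,\pi_{u_H}$ [1].

These layers can have log-probability matrices of rank far above $r$. Nevertheless, they obey nearly the same accuracy–dimension law as a single softmax.

**Theorem 4.1 (Persistence of the bottleneck).** *Let $0<\varepsilon\le1/64$ and $B\ge64\varepsilon$. There are a teacher and finitely many contexts of norm at most $B$ with the following property. If a layer of dimension $r$ has mean TV error at most $\varepsilon$ on these contexts, then*

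*(a) $r\ge cB^2/\varepsilon^2$ if it has a monotone link;*

*(b) $r\,\big(\log H+\log\log(1/\varepsilon)\big)\ge cB^2/\varepsilon^2$ if it is a mixture of $H$ softmaxes.*

The proof is in Appendix E. Each token carries $\Theta(B^2/\varepsilon^2)$ binary attributes, and each context slightly favors one attribute. An accurate student must recover most attributes from the token's embedding, and we count how many attribute patterns it can express.

Theorem 3.1(a) and Pinsker's inequality give TV error at most $\varepsilon$ once $r\ge24B^2/\varepsilon^2$. This yields the following.

**Corollary 4.2 (Components versus dimension).** *In the range of Theorem 4.1, the dimension needed for TV error $\varepsilon$ on all teachers and contexts is $\Theta(B^2/\varepsilon^2)$, with or without a monotone link. A mixture that achieves this accuracy in dimension at most $B^2/(\kappa\varepsilon^2)$ needs $H\ge e^{c\kappa}/\log(1/\varepsilon)$ components.*

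**Remark 4.3.** The factor $\log H$ cannot be removed for the teacher and contexts of Theorem 4.1. Sharing the embedding table is also essential. Appendix E verifies both statements.

## 5 Conclusion and Limitations

For norm-bounded targets, the worst-case cost of the softmax bottleneck is asymptotically $B^2/(2r)$ nats per token, and random embeddings attain it. Monotone links improve the required dimension by at most a constant factor, and mixtures by at most a logarithmic one.

The results concern representation. Our context map uses the teacher, and we do not bound the size of a network that computes it. The bounds are also worst-case, so they do not exclude larger gains on particular data. Three questions remain open: the joint dependence on $B$ and $N$ when $B^2\gg r$, the necessity of the $\log\log(1/\varepsilon)$ term, and whether mixtures gain the factor $\log H$ in the minimax sense.

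## References

[1] Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: a high-rank RNN language model. ICLR, 2018.

[2] S. Kanai, Y. Fujiwara, Y. Yamanaka, S. Adachi. Sigsoftmax: reanalysis of the softmax bottleneck. NeurIPS, 2018.

[3] O. Ganea, S. Gelly, G. Bécigneul, A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. ICML, 2019.

[4] N. Godey, É. de la Clergerie, B. Sagot. Why do small language models underperform? COLM, 2024.

[5] Y. Liu, Z. Liu, J. Gore. Superposition yields robust neural scaling. NeurIPS, 2025.

[6] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

[7] A. Garnaev, E. Gluskin. The widths of a Euclidean ball. Dokl. Akad. Nauk SSSR, 1984.

[8] B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. Invent. Math., 1988.

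[9] A. Barron, C.-H. Sheu. Approximation of density functions by sequences of exponential families. Ann. Statist., 1991.

[10] J. Rauh. Optimally approximating exponential families. Kybernetika, 2013.

[11] S. Bhojanapalli, C. Yun, A. Rawat, S. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. ICML, 2020.

[12] V. Likhosherstov, K. Choromanski, A. Weller. On the expressive flexibility of self-attention matrices. AAAI, 2023.

[13] A. Zandieh, M. Daliri, I. Han. QJL: 1-bit quantized JL transform for KV cache quantization with zero overhead. AAAI, 2025.

[14] A. Korakitis, V. Nakos. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289.

[15] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153.

[16] The convex hull of scalar softmax attention. arXiv:2612.41648.

[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. GAFA Seminar, 1988.

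[18] J. Langford, J. Shawe-Taylor. PAC-Bayes and margins. NeurIPS, 2002.

[19] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989.

[20] B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. STOC, 2025.

[21] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[23] K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.

[24] H. Tverberg. A generalization of Radon's theorem. J. London Math. Soc., 1966.

[25] M. Gromov. Isoperimetry of waists and concentration of maps. GAFA, 2003. See also Y. Memarian, On Gromov's waist of the sphere theorem, J. Topol. Anal., 2011.

[26] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968. For the version with zero signs, see P. Goldberg and M. Jerrum, Machine Learning, 1995.

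---

# Appendix

## A Related Works

**Softmax bottleneck.** Ganea et al. [3] characterize the optimal cross-entropy for fixed embeddings through maximum entropy, and Godey et al. [4] relate the loss to discarded singular values. Neither gives a minimax rate. Theorem 3.2 is a worst-case counterpart of the inverse-width law proposed in [5], with no assumption on token frequencies or embedding geometry.

**Widths and exponential families.** Approximating every logit of every context is a Kolmogorov width problem. For orthonormal embeddings and $r<N$, the width has order $B\min\{1,\sqrt{\log(1+N/r)/r}\}$ [6, 7]. An entrywise argument therefore cannot prove Theorem 3.1. Rauh [10] studies the closest minimax problem, without a norm constraint. Comparing distributions that share an information projection is standard in that literature. We do not address his further conjecture on the form of the optimal families.

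**Dimension of attention heads.** Exact representation of arbitrary attention matrices needs dimension comparable to the sequence length [11]. Random projections give approximate guarantees with a logarithmic dependence on that length [12–14]. Tradeoffs between heads and rank appear in [15], and mixtures of scalar heads in [16]. In those two works each head has its own keys, unlike the mixtures of Section 4.

**Proof techniques.** Reducing a width estimate to a Gaussian width follows [17]. Gaussian perturbation combined with a change of measure comes from PAC-Bayesian analysis [18]. We apply it to the distance from a context-dependent set. Borsuk–Ulam arguments are classical for widths [19] and also give dimension bounds in learning theory [20]. Counting sign patterns goes back to [21, 26].

## B Lemmas used in Proofs

The first four lemmas collect known results.

**Lemma B.1 (Concentration and change of measure [22, 23]).**

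*(a) If $f$ is $1$-Lipschitz, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2/2}$ for all real $\lambda$.*

*(b) For probability measures $P,Q$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.*

*(c) For $0\le a<1$, the cap $\{x\in\mathbb S^{d-1}:x_1\ge a\}$ has normalized measure at most $e^{-da^2/2}$.*

**Lemma B.2 (Gordon [17]).** *Let $T\subset\mathbb S^{d-1}$ be nonempty and $\lambda>0$. With probability at least $1-e^{-\lambda^2/2}$,*
$$\inf_{x\in T}\|Sx\|\ge\sqrt r-\frac1{2\sqrt r}-\mathbb E\sup_{x\in T}\langle g,x\rangle-\lambda .$$

Here we used that a standard Gaussian vector in $\mathbb R^r$ has mean norm at least $r/\sqrt{r+1}\ge\sqrt r-1/(2\sqrt r)$.

**Lemma B.3 (Coincidence theorems).**

*(a) (Borsuk–Ulam.) Every continuous map $\mathbb S^r\to\mathbb R^r$ identifies a pair of antipodal points.*

*(b) (Gromov [25].) Let $r<d$. Every continuous map $\mathbb S^{d-1}\to\mathbb R^r$ has a fiber whose geodesic $\alpha$-neighborhood, for every $\alpha>0$, has at least the measure of the $\alpha$-neighborhood of an equatorial $\mathbb S^{d-1-r}$.*

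*(c) (Tverberg [24].) Any list of at least $(r+1)(M-1)+1$ points in $\mathbb R^r$ can be split into $M$ parts whose convex hulls share a point.*

**Lemma B.4 (Warren [26]).** *If $m\ge n$, then $m$ real polynomials of degree at most $\ell\ge1$ in $n$ variables realize at most $(8e\ell m/n)^n$ sign patterns in $\{-,0,+\}^m$.*

The next lemma provides the uniformity over contexts. Call a family $(K_v)_{v\in\mathbb R^d}$ of subsets of $\mathbb R^d$ *$\eta$-large* if $\{(v,y):y\in K_v\}$ is closed and $\gamma(K_v)\ge\eta$ for every $v$.

**Lemma B.5 (Uniform proximity).** *For an $\eta$-large family and $s>0$,*
$$\mathbb E_g\sup_{\|q\|\le B}\ \mathbb E_{v\sim\mathcal N(q,s^2I)}\operatorname{dist}(g,K_v)\le\frac Bs+\sqrt{2\log(1/\eta)} .$$

*Proof.* The function $f_v=\operatorname{dist}(\cdot,K_v)$ is $1$-Lipschitz. Lemma B.1(a) and Chernoff's bound give
$$\eta\le\Pr(f_v(g)=0)\le e^{-(\mathbb Ef_v)^2/2}.$$
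Thus $\mathbb Ef_v\le\mu:=\sqrt{2\log(1/\eta)}$. By Lemma B.1(b), for all $g$, all $\|q\|\le B$ and all $\lambda>0$,
$$\lambda\,\mathbb E_{v\sim\mathcal N(q,s^2I)}[f_v(g)-\mu]\le\frac{B^2}{2s^2}+\log\mathbb E_{v\sim\mathcal N(0,s^2I)}e^{\lambda(f_v(g)-\mu)} .$$
The right side does not depend on $q$. By Jensen's inequality, Fubini's theorem and Lemma B.1(a), its expectation over $g$ is at most $B^2/(2s^2)+\lambda^2/2$. Take $\lambda=B/s$. ∎

The last lemma is a standard property of exponential families.

**Lemma B.6 (Common approximation).** *Fix a student. If $P_1,\dots,P_M$ have the same mean $\sum_jP_i(j)z_j$, then one distribution $\pi^*$ satisfies $\inf_u\mathrm{KL}(P_i\|\pi_u)\ge\mathrm{KL}(P_i\|\pi^*)$ for all $i$.*

*Proof.* The differences $\mathrm{KL}(P_i\|\pi_u)-\mathrm{KL}(P_1\|\pi_u)$ do not depend on $u$. A minimizing sequence for $P_1$ is therefore minimizing for every $P_i$. Let $\pi^*$ be a subsequential limit of its output distributions, and use the lower semicontinuity of KL. ∎

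## C Proof of Theorem 3.1

The random student satisfies $\pi_{\sqrt r a}=p_{S^\top a}$. We must therefore find, for each $q$, a vector $a\in\mathbb R^r$ with $D(S^\top a,q)$ small. Both parts follow from one criterion.

**Proposition C.1.** *Let $A$ satisfy (1), let $s,t,\delta>0$, and let $(K_v)$ be $\eta$-large. Suppose that for all $\|q\|\le B$ and $w\in\mathbb R^d$,*
$$\mathbb E_{v\sim\mathcal N(q,s^2I)}\sup_{y\in K_v}t\langle y,\nabla A(w)-\nabla A(q)\rangle\le D(q,w)+\delta. \tag{2}$$
*Let*
$$0<\lambda<\Delta:=\sqrt r-\frac1{2\sqrt r}-\frac Bt-\frac Bs-\sqrt{2\log(1/\eta)} .$$
*Then, with probability at least $1-e^{-\lambda^2/2}$, every $\|q\|\le B$ admits $a$ with $\|a\|\le B/(\Delta-\lambda)$ and $D(S^\top a,q)\le\delta$.*

*Proof.* **Gaussian width.** Let $T$ consist of the directions $m/\|m\|$, where $m=\nabla A(w)-\nabla A(q)$ for some $w$ and $\|q\|\le B$ with
$$B\|m\|\ge D(q,w)+\delta .$$
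For such a direction $x$ and every $v$,
$$\langle g,x\rangle\le\operatorname{dist}(g,K_v)+\sup_{y\in K_v}\frac{\langle y,m\rangle}{\|m\|}.$$
Average over $v\sim\mathcal N(q,s^2I)$. By (2) and the definition of $T$, the last term has mean at most $B/t$. Lemma B.5 then gives
$$\mathbb E\sup_{x\in T}\langle g,x\rangle\le B/t+B/s+\sqrt{2\log(1/\eta)} .$$
By Lemma B.2, with the stated probability $\|Sx\|\ge\Delta-\lambda$ for all $x\in T$. This holds trivially if $T$ is empty. Fix such an $S$.

**Optimality condition.** Let $U=B/(\Delta-\lambda)$ and fix $\|q\|\le B$. Let $a$ minimize $D(S^\top a,q)$ over $\|a\|\le U$. Put $w=S^\top a$ and $m=\nabla A(w)-\nabla A(q)$. The gradient of the objective is $Sm$, so optimality gives $\langle Sm,a\rangle=-U\|Sm\|$. Consequently,
$$D(w,q)+D(q,w)=\langle m,w-q\rangle\le B\|m\|-U\|Sm\| .$$
If $D(w,q)>\delta$, this inequality shows that $m\neq0$, that $m/\|m\|\in T$, and that $\|Sm\|<(\Delta-\lambda)\|m\|$. This contradicts the choice of $S$. ∎

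### C.1 Part (a)

We use only (1). It implies $\nabla^2A\preceq I$, so $D(0,q)\le B^2/2$. Thus $u=0$ suffices when $r\le96$, and we assume $r\ge97$.

Gaussian integration by parts gives $\frac{d}{ds}\mathbb EA(v+sg)=s\,\mathbb E\operatorname{tr}\nabla^2A(v+sg)\le s$. Hence
$$\mathbb EA(v+sg)\le A(v)+s^2/2. \tag{3}$$
Set $s=t=4B/\sqrt r$ and
$$K_v=\{y:\ D(v+sy,v)+D(v-sy,v)\le2s^2\}.$$
By (3) and Markov's inequality, this family is $\frac12$-large.

Expanding $D(v+h,w)\ge0$ gives
$$\langle h,\nabla A(w)-\nabla A(v)\rangle\le D(v,w)+D(v+h,v).$$
Apply this to the pairs $(h,w)=(sy,w)$ and $(-sy,q)$, and add the results. For $y\in K_v$,
$$s\langle y,\nabla A(w)-\nabla A(q)\rangle\le D(v,w)+D(v,q)+2s^2 .$$
For $v\sim\mathcal N(q,s^2I)$, inequality (3) gives $\mathbb ED(v,w)\le D(q,w)+s^2/2$ and $\mathbb ED(v,q)\le s^2/2$. So (2) holds with $\delta=3s^2=48B^2/r$.

For $r\ge97$ we have $1/(2\sqrt r)+\sqrt{2\log2}\le\sqrt r/8$, and hence $\Delta\ge3\sqrt r/8$. Take $\lambda=\sqrt r/4$ in Proposition C.1. The failure probability is at most $e^{-r/32}$, and $u=\sqrt r a$ has norm at most $8B$. ∎

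### C.2 Part (b)

**Parameters.** Set
$$\eta=2\rho,\qquad s=\eta^{3/2},\qquad t=\frac{B}{(1-\eta)\sqrt r}.$$
The definition of $\rho$ gives $B\le\rho^{5/2}\sqrt r$ and $\rho\sqrt r\ge\rho^{-3/2}$. For small $\rho$, it follows that $t\le2\rho^{5/2}\le1$, that $B/s\le\rho\sqrt r/2$, and that
$$\Delta\ge\tfrac32\rho\sqrt r-\tfrac12-\sqrt{2\log(1/\eta)}>\rho\sqrt r .$$
We take $\lambda=\rho\sqrt r$.

**Typical sets.** Let $\psi(x)=e^x-1-x$ and $\psi_y(j)=\psi(t\langle y,k_j\rangle)$. We have $\mathbb E\psi_g(j)\le e^{t^2/2}-1$. Since $0\le\psi(x)\le x^2e^{|x|}/2$, we also have $\mathbb E\psi_g(j)^2\le C_0t^4$ for an absolute constant $C_0$. Define
$$K_v=\Big\{y:\ \mathbb E_{p_v}\psi_y\le\frac{e^{t^2/2}-1}{1-2\eta},\quad \mathbb E_{p_v}\psi_y^2\le\frac{C_0t^4}{\eta}\Big\}.$$
By Markov's inequality, the two conditions fail with probabilities at most $1-2\eta$ and $\eta$. The family is therefore $\eta$-large.

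**Verification of (2).** Lemma B.1(b) and $\log x\le x-1$ give
$$t\langle y,\nabla A(w)-\nabla A(q)\rangle\le\mathrm{KL}(p_w\|p_q)+\mathbb E_{p_q}\psi_y=D(q,w)+\mathbb E_{p_q}\psi_y .$$
For $y\in K_v$, the Cauchy–Schwarz inequality gives
$$\mathbb E_{p_q}\psi_y\le\frac{e^{t^2/2}-1}{1-2\eta}+t^2\sqrt{C_0/\eta}\,\sqrt{\chi^2(p_q\|p_v)} .$$
With $v=q+sg$ and independent $j,j'\sim p_q$,
$$1+\mathbb E_v\chi^2(p_q\|p_v)=\mathbb E_{j,j'}\mathbb E_ge^{s\langle g,k_{j'}-k_j\rangle}\le e^{2s^2}\le1+9s^2 .$$
Thus $\mathbb E_v\sqrt{\chi^2(p_q\|p_v)}\le3s$, and (2) holds with
$$\delta=\frac{e^{t^2/2}-1}{1-2\eta}+3\sqrt{C_0}\,\eta t^2\le(1+C\rho)\frac{B^2}{2r}.$$
Proposition C.1 completes the proof. ∎

## D Proofs of Theorem 3.2 and Proposition 3.4

### D.1 Proof of Theorem 3.2

**Upper bounds.** These follow from Theorem 3.1 and the pointwise inequality $p_q\le e^{2B}p_0$.

**The sharp lower bound.** Take the tokens $\pm e_i\in\mathbb R^{r+1}$ with zero biases, and fix any student. The map $q\mapsto\sum_jp_q(j)z_j$ is continuous. By Lemma B.3(a), some $q$ of norm $B$ gives the same mean as $-q$.

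The average divergence from two distributions to a third is minimized at their midpoint $\bar p$. By Lemma B.6, the student's worst error is therefore at least
$$\tfrac12\mathrm{KL}(p_q\|\bar p)+\tfrac12\mathrm{KL}(p_{-q}\|\bar p)=\frac{\sum_i\phi(q_i)}{\sum_i\cosh q_i},\qquad \phi(x)=x\sinh x-\cosh x\log\cosh x .$$

We claim that
$$\phi(x)\ge(\cosh x-1)/2\qquad\text{and}\qquad\phi(x)\ge x^2/2. \tag{4}$$
The ratio $\phi(x)/\cosh x$ is the divergence of a random sign with mean $\tanh x$ from a uniform sign. By Pinsker's inequality it is at least $\frac12\tanh^2x$, which implies the first claim.

For the second claim, $\phi$ is even, so it suffices to show $\phi'(x)\ge x$ for $x\ge0$. Since $\phi'(x)=x\cosh x-\sinh x\log\cosh x$, this is equivalent to $x\tanh(x/2)\ge\log\cosh x$. Both sides vanish at $0$. With $\tau=\tanh(x/2)\le x/2$, their derivatives satisfy
$$\tau+\tfrac x2(1-\tau^2)\ge2\tau-\tau^3\ge\frac{2\tau}{1+\tau^2}=\tanh x .$$
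This proves (4).

Let $G=\sum_i\phi(q_i)$. By (4), $G\ge B^2/2$ and $\sum_i\cosh q_i\le r+1+2G$. Hence
$$\mathcal E(B,r)\ge\frac G{r+1+2G}\ge\frac{B^2}{2(r+1+B^2)}. \tag{5}$$
Together with Theorem 3.1(b), this gives the asymptotic formula.

Two contexts cannot certify an error above $\log2$. For larger errors we find exponentially many contexts with the same mean.

**A spherical teacher.** Let
$$L=\min\{B,B^2/r\},\qquad d=30\lceil\max\{r,B\}\rceil,\qquad \Lambda=\frac{B^2}{2d}.$$
Then $L/120\le\Lambda\le d/8$. For $k$ uniform on $\mathbb S^{d-1}$ and $\lambda=\|q\|^2/(2d)$, the moments of the sphere give
$$\mathbb Ee^{\langle q,k\rangle}=\sum_{n\ge0}\frac{\lambda^n}{n!}\prod_{i=0}^{n-1}\Big(1+\frac{2i}d\Big)^{-1}.$$
The product lies between $e^{-n(n-1)/d}$ and $1$. Jensen's inequality for a Poisson variable of mean $\lambda$ yields
$$\lambda-\lambda^2/d\le\log\mathbb Ee^{\langle q,k\rangle}\le\lambda .$$
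Choose finitely many unit vectors $k_j$, with $b_j=-\log N$, so that $A$ is within $1/4$ of this function on $\|q\|\le B$. This is possible by the uniform law of large numbers.

If $\|q\|=\|q'\|=B$ and their angle is at least $\pi/3$, then $\|(q+q')/2\|^2\le3B^2/4$. Hence
$$\log\sum_j\sqrt{p_q(j)p_{q'}(j)}=A\Big(\frac{q+q'}2\Big)-\frac{A(q)+A(q')}2\le-\frac\Lambda4+\frac{\Lambda^2}d+\frac12\le-\frac\Lambda8+\frac12. \tag{6}$$

**A large fiber.** Fix a student, and apply Lemma B.3(b) to $x\mapsto\sum_jp_{Bx}(j)z_j$. The $\pi/12$-neighborhood of the equatorial sphere is $\{x:\sum_{i\le r}x_i^2\le\sin^2(\pi/12)\}$. Since $\sin^2(\pi/12)>1/15$, Markov's inequality shows that its measure is at least $1-15r/d\ge1/2$.

In the resulting fiber, choose a maximal set $x_1,\dots,x_M$ with pairwise angles at least $\pi/3$. The caps of radius $5\pi/12$ around these points cover the $\pi/12$-neighborhood of the fiber. Each cap has measure at most $e^{-d/30}$ by Lemma B.1(c). Thus $M\ge\frac12e^{d/30}\ge\frac12e^{\Lambda/8}$.

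**Approximation error.** Put $P_i=p_{Bx_i}$, and take $\pi^*$ from Lemma B.6. By (6), the Gram matrix of the unit vectors $\sqrt{P_i}$ has norm at most $1+Me^{1/2-\Lambda/8}$. So some $i$ satisfies
$$\langle\sqrt{P_i},\sqrt{\pi^*}\rangle^2\le\frac1M+e^{1/2-\Lambda/8}\le e^{2-\Lambda/8}.$$
Jensen's inequality gives $\mathrm{KL}(P\|Q)\ge-\log\langle\sqrt P,\sqrt Q\rangle^2$, and therefore
$$\mathcal E(B,r)\ge\Lambda/8-2\ge L/960-2.$$
Inequality (5) also gives $\mathcal E(B,r)\ge\min\{L,1\}/6$. Using the first bound for $L\ge3840$ and the second otherwise proves $\mathcal E(B,r)\ge cL$. ∎

### D.2 Proof of Proposition 3.4

Let $M=\lceil N/(r+1)\rceil$.

For the upper bound, follow [10]. Split $[N]$ into at most $r+1$ blocks of size at most $M$, and embed the blocks at distinct points of $\{0,e_1,\dots,e_r\}$, with zero biases. The student can approach the distribution that has the block masses of $P$ and is uniform within each block. The resulting divergence is at most $\log M$.

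For the lower bound, fix any student. Since $N\ge(r+1)(M-1)+1$, Lemma B.3(c) gives distributions $P_1,\dots,P_M$ with disjoint supports and the same mean student embedding. The distribution $\pi^*$ of Lemma B.6 gives mass at most $1/M$ to the support of some $P_i$. By data processing, $\mathrm{KL}(P_i\|\pi^*)\ge\log M$. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 4.1

**Teacher.** Let $\theta=32\varepsilon\le1/2$ and $d=\lfloor B^2/(4\theta^2)\rfloor\ge1$. The tokens are $x\in\{\pm1\}^d$, with embeddings $x/\sqrt d$ and zero biases. The contexts are $q_i=\sqrt d\operatorname{artanh}(\theta)\,e_i$ for $i\in[d]$. Their norms are at most $2\theta\sqrt d\le B$, and
$$p_{q_i}(x)=2^{-d}(1+\theta x_i).$$
Write the student's output on context $i$ as $2^{-d}F_i(x)$. Put $n=r+1$ and $\zeta_x=(z_x,b'_x)\in\mathbb R^n$. Since $d=\Theta(B^2/\varepsilon^2)$, both claims are immediate if $d<n$. We assume $d\ge n$.

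**Accuracy requires many patterns.** Call $\sigma:\{\pm1\}^d\to\{\pm1\}^d$ a *decoder* if $\sigma_i(x)=1$ whenever $F_i(x)>1+\theta/2$, and $\sigma_i(x)=-1$ whenever $F_i(x)<1-\theta/2$. We claim that every decoder takes more than $\frac12e^{d/8}$ values.

Suppose otherwise. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. So at least half of the tokens $x$ differ from $\sigma(x)$ in more than $d/4$ coordinates. In each such coordinate, $|F_i(x)-1-\theta x_i|\ge\theta/2$. With $x$ uniform, the mean TV error is then
$$\frac1{2d}\sum_i\mathbb E_x|F_i(x)-1-\theta x_i|>\frac12\cdot\frac12\cdot\frac14\cdot\frac\theta2=\varepsilon,$$
a contradiction.

**Monotone links.** Set $\sigma_i(x)=1$ exactly when $F_i(x)>1$. By monotonicity, $\sigma_i(x)$ is determined by the sign, in $\{-,0,+\}$, of one affine function of $\zeta_x$. Lemma B.4 gives $\frac12e^{d/8}<(8ed/n)^n$. Hence $d/n\le C$, which proves (a).

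**Mixtures.** Discard components of weight zero, and absorb the weights and normalizers into the exponents. Then
$$F_i(x)=\sum_he^{\ell_{ih}(\zeta_x)},$$
with at most $H$ terms and affine functions $\ell_{ih}$. Let $J=\lceil\log(8H/\theta)\rceil\ge3$. Partition $\mathbb R^n$ according to which of the intervals
$$(-\infty,-J),\ [-J,-J+1),\ \dots,\ [0,1),\ [1,\infty)$$
contains each $\ell_{ih}$. By Lemma B.4, there are at most $(8edH(J+2)/n)^n$ cells.

Fix a cell and a context $i$. If some $\ell_{ih}\ge1$ on the cell, then $F_i\ge e$ there, and we set $\sigma_i=1$.

Otherwise, drop the terms with $\ell_{ih}<-J$. Replace each remaining exponential by its Taylor polynomial of degree $2J$ at the left endpoint of its interval. Every term changes by at most $e^{-J}$, because $e/(2J+1)!\le e\,4^{-J}\le e^{-J}$. We obtain a polynomial $Q_i(\zeta)$ of degree at most $2J$ that is within $He^{-J}\le\theta/8$ of $F_i$ on the cell. Set $\sigma_i=1$ exactly when $Q_i>1$.

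This defines a decoder. By Lemma B.4, it takes at most $(16eJd/n)^n$ values on each cell. Therefore
$$\tfrac12e^{d/8}<(CHJd/n)^{2n}.$$
Taking logarithms and solving for $d/n$ gives
$$d/n=\mathcal O(\log(HJ))=\mathcal O\big(\log H+\log\log(1/\varepsilon)\big),$$
which proves (b). ∎

### E.2 Verification of Remark 4.3

Split the $d$ attributes into $\lceil d/m\rceil$ blocks of size at most $m$. Give each block two embedding coordinates, and encode its possible values as distinct points on the unit circle. As $u$ tends to infinity in the direction of one such point, $\pi_u$ tends to the uniform distribution on the tokens with that block value. Each $p_{q_i}$ is a mixture of at most $2^m$ of these distributions. Thus $H=2^m$ components of dimension $2\lceil d/\log_2H\rceil$ achieve arbitrarily small error on $q_1,\dots,q_d$.

If instead each component has its own table, then $\lceil d/r\rceil$ components of dimension $r$ represent these contexts exactly. Each component stores at most $r$ attributes, and context $i$ selects the component that stores attribute $i$. ∎
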